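# Near-Optimal Moving Target Defense against Attackers with Different Reconnaissance Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

Moving Target Defense (MTD) works because reconnaissance goes stale before an attack lands. Markov game models of MTD assume that it goes stale at the same speed for every attacker, namely one tick of the defender's clock. We give each attacker type its own lag and optimize over all history-dependent policies, thereby deciding both when and where to move. For $n$ configurations, metric switching costs, zero-sum attack losses and lags up to $D$, remembering the relevant history takes $n^D$ states. We show that (1) for any number of types, an $\varepsilon$-optimal policy needs only a clock and $O_\varepsilon(\log n\log\log D)$ bits of memory, and (2) it can be computed in time $n^{O_\varepsilon(\log\log D)}$ times a polynomial in $D$ and the input size. For a fixed number of types, the running time is polynomial in $D$ and the input size. Approximation is unavoidable: with two types of lags 1 and 2, comparing the optimal cost with a threshold is undecidable, and no fully polynomial scheme exists unless P = NP.

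## 1 Introduction

An attacker inspects a system, prepares an exploit and launches it some time later. MTD uses this interval to change the system's configuration. Every change has a price, so the defender must decide how much unpredictability to buy and when to buy it.

Leader-follower games are the standard tool for this decision. Early formulations draw each configuration independently [1]. Sengupta and Kambhampati [2] improve on them with Bayesian Stackelberg Markov Games (BSMGs), in which the next configuration depends on the current one and the attacker has one of several types. They fix the switching period, and all types operate on that period. Yet an automated scanner and a team writing a custom exploit act on very different time scales. The survey [3] singles out timing as a neglected problem whose theoretical treatments scale poorly. Models that do optimize timing [4, 5] restrict the defender to stationary semi-Markov policies.

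With different lags, the current configuration is no longer an adequate state. A slow attacker responds to an old observation, so the defender must account for what that attacker saw. The direct remedy stores the last $D$ configurations. Nor can the types be treated separately, since a single paid move may frustrate several of them.

We show that the exponent $D$ can be replaced by $O_\varepsilon(\log\log D)$, at a loss of $\varepsilon$ against the best policy of any kind (Theorem 1). Our policy remembers a few past positions, the older ones more coarsely. It also makes small random moves that render the forgotten details useless to every attacker. To our knowledge, no approximation scheme subexponential in the lag was known even for two types.

We also locate where the Markov model stops being exact. It is optimal when all lags agree (Proposition 1). Two different lags make exact optimization undecidable (Theorem 2).

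Section 2 defines the game, Section 3 gives the algorithm and Section 4 gives the lower bounds. We then discuss related work and conclude. All proofs are in the supplementary material.

## 2 Moving Target Games with Lags (MTGLs)

An MTGL is a tuple $G=(C,c,\theta,d,A,\ell)$ with rational data, where

- $C$ is a set of $n\ge2$ configurations,
- $c$ is a metric on $C$ giving the switching costs,
- $\theta_i(x)$ is the probability of facing type $i\in\{1,\dots,t\}$ in configuration $x$,
- $d_i\ge1$ is the integer lag of type $i$, and $D=\max_i d_i$,
- $A_i$ is the finite set of attacks of type $i$,
- $\ell_i(x,a)\in[0,1]$ is the defender's loss, and the attacker's gain, when attack $a$ lands on $x$.

A *policy* is the law of an arbitrary $C$-valued process $X=(X_\tau)_{\tau\ge0}$. The defender commits to it publicly. Type $i$ chooses the attack landing at time $\tau$ knowing the policy and the history $X_{\le\tau-d_i}$.

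Put $u_i(x,a)=\theta_i(x)\ell_i(x,a)$. A best response based on information $Z$ causes the loss
$$F_i(X\mid Z)=\mathbb E\max_{a\in A_i}\mathbb E[u_i(X,a)\mid Z].$$
This quantity can only grow when $Z$ is refined. The cost of a policy is
$$J(X)=\limsup_{T\to\infty}\frac1T\sum_{\tau=1}^T\Big(\mathbb E\,c(X_{\tau-1},X_\tau)+\sum_iF_i(X_\tau\mid X_{\le\tau-d_i})\Big).$$
The Stackelberg value is $\mathrm{OPT}=\inf_XJ(X)$. Staying put is free, so policies include all timing rules, and $\mathrm{OPT}\le1$.

**Lemma 1.** OPT is the minimum, over stationary processes $(X_\tau)_{\tau\in\mathbb Z}$, of
$$J^*(X)=\mathbb E\,c(X_0,X_1)+\sum_iF_i(X_0\mid X_{\le-d_i}).$$

Here "stationary" means shift-invariant. The minimizer need not be a Markov chain.

### 2.1 MTD Scenarios as MTGLs

**A common lag.** The web-application game of [2] has the information pattern $d_i=1$. The following observation justifies its fixed period and its Markov policies whenever all types are equally fast.

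**Proposition 1.** If every lag equals $d$, it is optimal to take one step of a Markov chain on $C$ every $d$ time steps. The chain can be found in polynomial time.

**Uncertain lags.** An attacker who knows its own lag, while the defender knows only its distribution, is represented by one type per possible lag. It is therefore important to allow unboundedly many types.

## 3 Checkpoint-and-Redraw in MTGLs

Fix $\varepsilon\in(0,1]$, $R=\lceil10/\varepsilon\rceil$ and $W=R^R$. Logarithms are binary. Let $\kappa$ be one plus the number of distinct values of $\lfloor\log d_i\rfloor$, so that
$$2\le\kappa\le\min\{t+1,\ \log D+2\}.$$

**Time scales.** Given a *shift* $s\in\{1,\dots,R\}$, put $g_0=1$ and $g_k=R^sW^{k-1}$ for $k\ge1$. A *$k$-block* is a time interval $[ag_{k+1},(a+1)g_{k+1})$ with $a\in\mathbb Z$.

Type $i$ has *level* $k$ if $d_i<g_{k+1}/R$ and either $k=0$ or $d_i\ge Rg_k$. Some types may have no level. Level 0 and the levels of the types are called *active*. Lags of different levels differ by a factor above 2, so at most $\kappa$ levels are active. If $K$ is the highest, the policy's clock has period $H=g_{K+1}\le WD$. Let $j(\tau)$ be the highest active $k$ such that $g_k$ divides $\tau$.

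**Coarse positions.** Let $B(x,r)$ be the closed ball of the metric $c$. Put $\rho_0=0$ and $\rho_k=g_k/(R\kappa)$ for $k\ge1$.

For each active $k$, scan $C$ in decreasing order of $|B(x,\rho_k)|$. If this ball meets the ball of an earlier center, let $\pi_k(x)$ be such a center. Otherwise make $x$ a center and put $\pi_k(x)=x$. The balls of radius $\rho_k$ around the centers are disjoint, $\pi_0$ is the identity, and
$$c(x,\pi_k(x))\le2\rho_k,\qquad |B(\pi_k(x),\rho_k)|\ge|B(x,\rho_k)|.\tag{1}$$

**The stack.** A *slot at time $\tau$* is a pair $(k,\sigma)$, where $k$ is active and $\sigma\le\tau$ is a multiple of $g_k$ in the same $k$-block as $\tau$. There are at most $W$ slots per level. Order them by decreasing $k$ and then by increasing $\sigma$. For a path $(x_\sigma)$, the *stack* $S_\tau$ lists the entries $\pi_k(x_\sigma)$ in this order.

There are too many stacks, so we keep only those with short descriptions. Give an entry $z$ of level $k$ that follows an entry $z'$ of level $k'$ the weight
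$$w(z\mid z')=|B(z,\rho_k)|\left(\Big(1-\frac1\kappa\Big)\frac{\mathbf 1\{B(z,\rho_k)\subseteq B(z',2\kappa g_{k'})\}}{|B(z',2\kappa g_{k'})|}+\frac1{\kappa n}\right).\tag{2}$$
The first entry has weight $|B(z,\rho_K)|/n$. A prefix of the stack is *short* if the product of its weights is at least $2^{-\Lambda}$, where
$$\Lambda=14RW\lceil\log\kappa\rceil\lceil\log n\rceil .$$

The *memory* $M_\tau$ consists of $x_\tau$ and the longest short prefix of $S_\tau$. Let $\mathcal M_\tau$ be its set of values over all paths, and let $x(m)$ be the configuration stored in $m$. For a slot $(k,\sigma)$, the *checkpoint* $Z^k_\sigma$ is the prefix of $S_\sigma$ ending at that slot if this prefix is short, and $\bot$ otherwise.

**Lemma 2.**

(a) $M_\tau=U_\tau(M_{\tau-1},x_\tau)$ for an efficiently computable map $U_\tau$ that depends only on $\tau\bmod H$. It ignores its first argument when $H$ divides $\tau$.

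(b) If $(k,\sigma)$ is a slot at time $\tau$, then $Z^k_\sigma$ is a function of $M_\tau$.

(c) $|\mathcal M_\tau|\le n(W\kappa+1)2^\Lambda$.

The stack has up to $W\kappa$ entries, while $\Lambda$ grows only like $\log\kappa$. The next lemma says that this one code nevertheless serves every process of moderate switching cost.

**Lemma 3.** If $X$ is stationary and $\mathbb E\,c(X_0,X_1)\le2$, then at each time $\tau$ the whole stack is short with probability at least $1-1/R$.

**The linear program.** Suppose type $i$ has level $k$. If $k=0$, put $\sigma_i(\tau)=\tau-d_i$. Otherwise let $\sigma_i(\tau)$ be the least multiple of $g_k$ strictly above $\tau-d_i$. In both cases
$$\tau-\sigma_i(\tau)\ge(1-1/R)\,d_i.\tag{3}$$
Call $(i,\tau)$ *covered* if $i$ has a level $k$ and $(k,\sigma_i(\tau))$ is a slot at time $\tau$. Put $Z_{i,\tau}=Z^k_{\sigma_i(\tau)}$ in that case, and $Z_{i,\tau}=\bot$ otherwise.

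By Lemma 2(b), $Z_{i,\tau}$ is a function of the memory. For a law $\mu$ on $\mathcal M_\tau$ we can therefore define
$$L_{i,\tau}(\mu)=\sum_{z\ne\bot}\max_{a\in A_i}\sum_{m:\,Z_{i,\tau}=z}\mu(m)\,u_i(x(m),a)+\sum_{m:\,Z_{i,\tau}=\bot}\mu(m)\,\theta_i(x(m)).\tag{4}$$
This charges a best response to the checkpoint, or the largest possible loss when there is no checkpoint. With indices modulo $H$, consider
$$\min\ \frac1H\sum_{\tau=0}^{H-1}\Big(\sum_{m,x}y_\tau(m,x)\,c(x(m),x)+\sum_iL_{i,\tau}(\mu_\tau)\Big).\tag{P}$$
Here $y_\tau$ ranges over laws on $\mathcal M_{\tau-1}\times C$ whose first marginal is $\mu_{\tau-1}$ and whose image under $U_\tau$ is $\mu_\tau$. With one extra variable for each maximum, (P) is a linear program.

> **Algorithm 1: Checkpoint-and-Redraw**
>
> 1. Solve (P) for each shift $s$, and keep the solution $(y,\mu)$ of least value.
> 2. Draw $M_0\sim\mu_0$ and deploy $Y_0=x(M_0)$.
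> 3. For $\tau=1,2,\dots$, perform lines 4–7.
> 4. Draw $\tilde x\sim y_\tau(\cdot\mid M_{\tau-1})$ and put $\tilde m=U_\tau(M_{\tau-1},\tilde x)$.
> 5. Read $z=Z^{j(\tau)}_\tau$ from $\tilde m$.
> 6. If $z=\bot$, put $M_\tau=\tilde m$. Otherwise draw $M_\tau\sim\mu_\tau(\cdot\mid Z^{j(\tau)}_\tau=z)$ afresh.
> 7. Deploy $Y_\tau=x(M_\tau)$.

The program pretends that an attacker sees only a coarse checkpoint, whereas real attackers see exact configurations. Line 6 closes this gap. Given the checkpoint, it makes the future independent of everything that came earlier. It displaces the system by at most $4\rho_{j(\tau)}$, and the large displacements are rare.

**Lemma 4.** For some shift, the value of (P) is at most $\mathrm{OPT}+6/R$.

**Lemma 5.** A feasible solution of (P) with value $v$ yields, through lines 2–7, a policy with $J(Y)\le v+4/R$.

**Theorem 1 (Approximation Result).** There is a function $\gamma(\varepsilon)=(2/\varepsilon)^{O(1/\varepsilon)}$ such that, for every MTGL, Algorithm 1 computes OPT to within $\varepsilon$ and a policy $Y$ with $J(Y)\le\mathrm{OPT}+\varepsilon$, in time
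$$\mathrm{poly}(|G|,D)\cdot n^{\gamma(\varepsilon)\log\kappa}.$$
The policy uses a clock of period at most $WD$ and at most $\gamma(\varepsilon)\log\kappa\log n$ further bits of memory.

Since $\kappa\le\log D+2$, the exponent is $O_\varepsilon(\log\log D)$ however many types there are. Since $\kappa\le t+1$, it is constant for fixed $t$ and $\varepsilon$.

The result also applies when, as in [2], the rewards must be learned from a simulator.

**Corollary 1.** Suppose $\theta$ and $d$ are known. Suppose a simulator returns independent unbiased samples of $\ell_i(x,a)$ in $[0,1]$ and of $c(x,y)$ in $[0,c_{\max}]$. If these tables have $E$ entries, then $O(E(1+c_{\max})^2\varepsilon^{-2}\log(E/\delta))$ samples suffice to find an $\varepsilon$-optimal policy with probability $1-\delta$.

## 4 Limits of Exact Solutions

Proposition 1 solves the case of one lag exactly. The smallest departure from it rules out any such result.

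**Theorem 2 (Hardness Result).** Consider MTGLs with two equally likely types, of lags 1 and 2.

(a) It is undecidable whether $\mathrm{OPT}\le v$ for a given rational $v$.

(b) Unless P = NP, no algorithm computes OPT to within $\varepsilon$ in time polynomial in $|G|$ and $1/\varepsilon$.

A *finite controller* has finitely many states and a fixed initial state. It draws the next configuration from a law depending on its state, and then updates its state as a function of the old state and that configuration. This covers Markov policies with any switching period, policies with a bounded window of history, and Algorithm 1.

**Corollary 2.** There is an MTGL with lags 1 and 2 in which no finite controller is optimal.

## 5 Discussion and Related Work

**Markov models of MTD.** BSMGs [2] allow general-sum, discounted rewards and attackers who influence the state. We treat long-run average costs, zero-sum attack losses and a state controlled by the defender. Within that setting we remove the common lag, the fixed period and the restriction to Markov policies. Our proofs do not use the convergence claim of [2]. Li and Zheng [4] and Li, Shen and Zheng [5] optimize state-dependent holding times. In [5], attack durations vary, but every type knows the previous configuration at the start of each period.

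**Games with switching costs.** At lag one, the model is a single-controller game like the traveling inspector model [6]. Tsodikovich, Venel and Zseleva [7] compare its Markov and history-independent strategies. Proposition 1 is this known lag-one solution combined with the triangle inequality.

**Games with an information lag.** Evasion under a lag goes back to Isaacs [8]. Scarf and Shapley [9] give functional equations for general lags, in terms of distributions over the unseen moves. Ferguson [10] treats lag two, and Washburn [11] surveys the area. The classical evasion games have one lag and hard movement constraints. Ours has many simultaneous lags and priced movement, which is what permits the redraw.

**Borrowed techniques.** The shift $s$ is Baker's shifting technique [12]. Reproducing the marginals of a process by a Markov policy is due to Derman and Strauch [13]. Paying small detours to simplify the interface between subproblems resembles Arora's portals [14]. Telescoping logarithms of ball sizes comes from metric embeddings [15], and here it bounds the description length of a trajectory's checkpoints. Reducing probabilistic automata to planning problems follows Madani, Hanks and Condon [16].

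## 6 Conclusion

Against attackers of different speeds, exact optimization of an MTD is undecidable. Near-optimal timing and movement nevertheless need only a clock and $O_\varepsilon(\log\log D)$ configurations' worth of memory, and linear programming finds them. The dependence on $\varepsilon$ is large, so the scheme is not practical as it stands. We leave open whether the factor $\log\log D$ can be removed, and whether the running time can be made polynomial in $\log D$.

# Supplementary Material

## Appendix A: Proofs for Sections 2 and 3

### Lemma 1 (Stationary Optimum)

Restricting a stationary process to $\tau\ge0$ only removes information from the attackers. Hence $\mathrm{OPT}\le J^*(X)$.

Conversely, choose policies $X^r$ and horizons $T_r\to\infty$ such that the average cost over $T_r$ steps is at most $\mathrm{OPT}+1/r$. Extend $X^r$ to negative times by a fixed configuration. Let $P_r$ be the average of the laws of its shifts by $1,\dots,T_r$. Since $C^{\mathbb Z}$ is compact, a subsequence converges weakly to a law $P$. This law is stationary because $T_r\to\infty$.

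For $m\ge D$ put
$$\Psi_m=\mathbb E\,c(X_{-1},X_0)+\sum_iF_i(X_0\mid X_{-m},\dots,X_{-d_i}).$$
For finite-valued $Z$ we have $F_i(X\mid Z)=\sum_z\max_a\sum_x\Pr(X=x,Z=z)u_i(x,a)$. Thus $\Psi_m$ is convex and continuous in the law. Convexity and monotonicity in information give $\Psi_m(P_r)\le\mathrm{OPT}+1/r$, so $\Psi_m(P)\le\mathrm{OPT}$. By martingale convergence, $\Psi_m(P)\to J^*(P)$ as $m\to\infty$. ∎

### Proposition 1 (Common Lag)

Over laws $\nu$ on $C^2$ with equal marginals, minimize
$$\frac1d\sum_{x,y}\nu(x,y)c(x,y)+\sum_i\sum_x\max_a\sum_y\nu(x,y)u_i(y,a).$$
This is a linear program of polynomial size. Take $\nu$ to be the law of $(X_{-d},X_0)$ for a minimizer in Lemma 1. The triangle inequality and monotonicity in information show that the program's value is at most OPT.

Conversely, run the stationary Markov chain with pair law $\nu$ and hold each of its states for $d$ steps. Every attacker then knows exactly the chain's earlier states, so the cost equals the displayed objective. ∎

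### Lemma 2 (Memory)

The balls around the centers of a level are disjoint. Hence $\sum_zw(z\mid z')\le1$, and the same holds for the first entry. It follows that prefixes of short prefixes are short. It also follows that, at a given time, at most $2^\Lambda$ prefixes of each length are short. This proves (c).

For (a), compare the slots at times $\tau-1$ and $\tau$, and write $j=j(\tau)$. Active levels above $j$ are unchanged. Active levels below $j$ start a new block and lose their old slots. Level $j$ keeps all or none of its old slots. So $S_\tau$ consists of a *retained prefix* of $S_{\tau-1}$, followed by the entries $\pi_k(x_\tau)$ for the active $k\le j$ in decreasing order. The length $h$ of the retained prefix depends only on $\tau\bmod H$, and is zero when $H$ divides $\tau$.

If the stored prefix has length below $h$, the entry at which shortness failed is still present, so the stored prefix is unchanged. Otherwise we cut it to length $h$ and append the new entries for as long as it stays short. This defines $U_\tau$.

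For (b), the interval $(\sigma,\tau]$ contains no multiple of $g_{k+1}$. Therefore $S_\sigma$ and $S_\tau$ agree up to and including the slot $(k,\sigma)$. This common prefix is short exactly when the prefix stored in $M_\tau$ reaches that slot. ∎

### Lemma 3 (Short Stacks)

Put $\varphi(r)=\mathbb E\log|B(X_0,r)|$ and $b_k=3\kappa g_k$. The function $\varphi$ is nondecreasing, with values in $[0,\log n]$.

*One entry.* Let $(k',\sigma')$ and $(k,\sigma)$ be consecutive slots, with entries $z'$ and $z$. Then $k\le k'$ and $0\le\sigma-\sigma'\le g_{k'}$. This is clear if $k=k'$. If $k<k'$, it holds because $\sigma'$ and $\sigma$ are the last multiples, up to time $\tau$, of $g_{k'}$ and of its divisor $g_{k+1}$.

By the triangle inequality, $\mathbb E\,c(X_{\sigma'},X_\sigma)\le2g_{k'}$. So the event $c(X_{\sigma'},X_\sigma)>\kappa g_{k'}$ has probability at most $2/\kappa$. Outside this event, (1) and $5\rho_{k'}\le\kappa g_{k'}$ give
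$$B(z,\rho_k)\subseteq B(z',2\kappa g_{k'})\subseteq B(X_{\sigma'},b_{k'}).$$

Write $\Delta=\log|B(X_{\sigma'},b_{k'})|-\log|B(X_\sigma,\rho_k)|$, and note that $\Delta\ge-\log n$. Outside the event, the first term of (2) and the second part of (1) give
$$-\log w(z\mid z')\le\Delta-\log(1-1/\kappa)\le\Delta+2/\kappa.$$
On the event, the second term of (2) gives
$$-\log w(z\mid z')\le\log(\kappa n)\le\Delta+\log\kappa+2\log n.$$
By stationarity,
$$\mathbb E[-\log w(z\mid z')]\le\big[\varphi(b_{k'})-\varphi(\rho_{k'})\big]+\big[\varphi(\rho_{k'})-\varphi(\rho_k)\big]+\frac2\kappa(1+\log\kappa+2\log n).$$

*Summing over the stack.* The second brackets telescope to at most $\log n$. The last terms total at most $2W(1+\log\kappa+2\log n)$.

The first bracket occurs at most $W$ times for each level. For $k\ge1$ we have $b_k/\rho_k=3R\kappa^2$ and $g_{k+1}/g_k=W$. Hence a real number lies in at most $1+\log_W(3R\kappa^2)\le2+\log\kappa$ of the intervals $(\rho_k,b_k]$ with $k\ge1$. Including level 0, we obtain
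$$\sum_k\big[\varphi(b_k)-\varphi(\rho_k)\big]\le(3+\log\kappa)\log n.$$

The first entry contributes at most $\log n$. Thus the negative logarithm of the product of all weights has expectation at most
$$2\log n+W(3+\log\kappa)\log n+2W(1+\log\kappa+2\log n)\le14W\log\kappa\log n\le\Lambda/R.$$
This random variable is nonnegative, so Markov's inequality finishes the proof. ∎

### Lemma 4 (The Program Has a Cheap Solution)

Let $X$ be a minimizer in Lemma 1. Write
$$c^*=\mathbb E\,c(X_0,X_1)\le1,\qquad F_i^*=F_i(X_0\mid X_{\le-d_i}),\qquad\bar\theta_i=\mathbb E\,\theta_i(X_0).$$
Then $\mathrm{OPT}=c^*+\sum_iF_i^*$ and $\sum_i\bar\theta_i=1$.

*Choosing the shift.* A type without a level has $g_k/R\le d_i<Rg_k$ for some $k\ge1$. Then $s$ is congruent modulo $R$ to $\lfloor\log_Rd_i\rfloor$ or to $\lfloor\log_Rd_i\rfloor+1$. Each type therefore lacks a level for at most two shifts. Fix a shift for which such types have total $\bar\theta$-weight at most $2/R$.

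*Speeding up.* Let $r=R/(R-1)$, and let $\xi$ be uniform on $[0,1)$ and independent of $X$. Put $X'_\tau=X_{\lfloor r\tau+\xi\rfloor}$. Shifting $X'$ by one step rotates $\xi$ modulo 1 and shifts $X$ by an integer depending only on $\xi$. Hence $X'$ is stationary, and it has the same one-time marginal as $X$. By the triangle inequality,
$$\mathbb E\,c(X'_0,X'_1)\le rc^*\le c^*+2/R\le2.$$
For $\sigma=\sigma_i(\tau)$, inequality (3) gives $\lfloor r\tau+\xi\rfloor-\lfloor r\sigma+\xi\rfloor\ge d_i$. Revealing $\xi$ and $X_{\le\lfloor r\tau+\xi\rfloor-d_i}$ to the attacker shows that
$$F_i(X'_\tau\mid X'_{\le\sigma})\le F_i^*.\tag{5}$$

*The solution.* Let $y_\tau$ be the law of $(M_{\tau-1},X'_\tau)$ along the path $X'$. These laws are $H$-periodic and feasible for (P). The switching term is at most $c^*+2/R$.

If $(i,\tau)$ is covered, then $Z_{i,\tau}$ is a function of $X'_{\le\sigma_i(\tau)}$. Since $u_i\ge0$, (5) bounds the first sum in (4) by $F_i^*$. If $(i,\tau)$ is not covered, that sum is empty.

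For a covered pair, $Z_{i,\tau}=\bot$ implies that $S_\tau$ is not short. By Lemma 3 and $\sum_i\theta_i(x)=1$, the second sums in (4), added over $i$, total at most
$$\frac1R+\sum_{i:\ (i,\tau)\text{ not covered}}\bar\theta_i.$$
A type of level $k$ is covered whenever $\tau\bmod g_{k+1}\ge d_i$. This fails for a fraction of times below $1/R$. The types without a level have weight at most $2/R$. So the last display averages to at most $4/R$, and the objective is at most $\mathrm{OPT}+6/R$. ∎

### Lemma 5 (Every Solution Is a Good Policy)

*Marginals.* The sequence $(M_\tau)$ is a time-inhomogeneous Markov chain. If $M_{\tau-1}\sim\mu_{\tau-1}$, then $(M_{\tau-1},\tilde x)\sim y_\tau$, and so $\tilde m\sim\mu_\tau$. Line 6 preserves this law. Thus $M_\tau\sim\mu_\tau$ for all $\tau$, and all the conditional laws used are almost surely defined.

*Consistency.* We claim that $M_\tau$ is the memory of the deployed path $Y_{\le\tau}$. This holds at time 0 by Lemma 2(a). For the induction step, only a redraw needs checking.

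Suppose $z\neq\bot$. Then $z$ begins with the retained prefix of the deployed path. The redrawn $M_\tau$ is the memory of some path that ends in $Y_\tau$ and has checkpoint $z$, and hence the same retained prefix. A stack is determined by its retained prefix and the current configuration, so the claim follows. In particular, a checkpoint read at a later time equals the one read when it was created.

*Switching cost.* Write $j=j(\tau)$. Either $Y_\tau=\tilde x$, or a redraw occurred and $\pi_j(Y_\tau)=\pi_j(\tilde x)$. By (1), $c(\tilde x,Y_\tau)\le4\rho_j$. The times with $j(\tau)=k$ have frequency at most $1/g_k$. So the average switching cost exceeds the corresponding term of (P) by at most
$$\sum_{k\text{ active}}4\rho_k/g_k\le4/R.$$

*Attack losses.* Take $\tau>D$ and a covered pair $(i,\tau)$ of level $k$, and put $\sigma=\sigma_i(\tau)$. We show that, given $Z^k_\sigma=z\ne\bot$, the configuration $Y_\tau$ is independent of $Y_{\le\tau-d_i}$.

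If $k=0$, then $\sigma=\tau-d_i$ and $z$ is the entire stack, which determines $M_\sigma$. The Markov property gives the independence.

If $k\ge1$, then $\sigma>\tau-d_i$, so the attacker's information is a function of $M_{<\sigma}$. Since $j(\sigma)\ge k$, the checkpoint $Z^{j(\sigma)}_\sigma$ is a prefix $\bar z\ne\bot$ of $z$. Given $Z^{j(\sigma)}_\sigma=\bar z$, line 6 draws $M_\sigma$ independently of $M_{<\sigma}$. The event $Z^k_\sigma=z$ depends only on $M_\sigma$, so conditioning on it preserves this independence. The Markov property extends it to $M_{\ge\sigma}$, and hence to $Y_\tau$.

On the event $Z_{i,\tau}=z\neq\bot$, no attack rule based on $Y_{\le\tau-d_i}$ therefore does better than the best fixed attack. On the event $Z_{i,\tau}=\bot$, we use $u_i\le\theta_i$. Together these give
$$F_i(Y_\tau\mid Y_{\le\tau-d_i})\le L_{i,\tau}(\mu_\tau).$$
For pairs that are not covered, the same bound follows from $u_i\le\theta_i$ alone. Summing over $i$ and averaging over $\tau$ proves the lemma. ∎

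### Theorem 1 (Approximation Result)

Let $v$ be the value found in line 1. Lemmas 4 and 5 give
$$\mathrm{OPT}\le J(Y)\le v+4/R\le\mathrm{OPT}+10/R\le\mathrm{OPT}+\varepsilon.$$

By Lemma 2(a), the sets $\mathcal M_0,\dots,\mathcal M_{H-1}$ can be listed by applying the maps $U_\tau$ in turn. Each has size at most $n(W\kappa+1)2^\Lambda=n^{O(RW\log\kappa)}$, which gives the memory bound. Each of the $R$ linear programs has size polynomial in this number, in $|G|$ and in $H\le WD$. The theorem follows with $\gamma(\varepsilon)=O(RW)$. ∎

### Corollary 1 (Unknown Rewards)

By Hoeffding's inequality, with probability $1-\delta$ all empirical means are within $\varepsilon/12$ of the truth. Add $\varepsilon/12$ to the estimated cost of each unordered pair, and let $\hat c$ be the resulting shortest-path metric. Since $c$ is a metric, $c\le\hat c\le c+\varepsilon/6$.

The cost of every policy then differs by at most $\varepsilon/4$ between the true and the estimated game. Apply Theorem 1 to the estimated game with accuracy $\varepsilon/2$. ∎

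## Appendix B: Proofs for Section 4

Two types can enforce arbitrary linear constraints on the forecast of the next two symbols of a process. Let $\mathcal V$ be a finite set of symbols, and let $\mathcal F$ be a finite family of rational tests $f:\mathcal V^2\to[-1,1]$. For a law $q$ on $\mathcal V^2$, put
$$\mathrm{viol}(q)=\max\Big\{0,\ \max_{f\in\mathcal F}\mathbb E_qf\Big\}.$$
After scaling, an affine inequality in $q$ is one test and an affine equation is two.

**Lemma 6.** One can construct in polynomial time an MTGL with two equally likely types of lags 1 and 2 and $n=32|\mathcal V|^2$ configurations, together with a rational $v\le\mathrm{OPT}$, such that the following hold.

(a) Suppose a $\mathcal V$-valued process $(V_\tau)_{\tau\geq0}$ satisfies $\mathrm{viol}(\mathrm{Law}(V_{\tau+1},V_{\tau+2}\mid V_{\le\tau}))=0$ almost surely for all $\tau$. Then $\mathrm{OPT}=v$.

(b) There are a stationary process $X$ and symbols $V_\tau$, given by a fixed function of $X_\tau$, such that $q_\tau=\mathrm{Law}(V_{\tau+1},V_{\tau+2}\mid X_{\le\tau})$ satisfies
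$$\mathbb E\,\mathrm{viol}(q_\tau)\le64n(\mathrm{OPT}-v).$$

*Proof.* A configuration $x$ consists of a parity bit and two tagged symbols $x^-,x^+\in\mathcal V\times\{1,2,3,4\}$. Write $x\to y$ if the parities differ and $y^-=x^+$. Put $h(x,x)=0$, put $h(x,y)=1$ if $x\to y$ or $y\to x$, and put $h(x,y)=2$ otherwise. This is a metric. Set
$$\beta=\frac1{8n},\qquad c=\beta h,\qquad v=\frac12+\beta.$$

A *fiber* is a set of four configurations that differ only in the tag of $x^+$. Every attack has loss $(1+f)/2$ for a function $f$, as follows.

- The type of lag 1 has, for each $y\in C$, the attack $f(x)=\mathbf 1\{x=y\}-\frac14\mathbf 1\{x\text{ is in the fiber of }y\}$.
- The type of lag 2 has the attacks $f\in\mathcal F\cup\{0\}$, applied to the symbols of $(x^-,x^+)$.

For a law $\nu$ on $C$, let $\bar\nu$ be obtained by averaging $\nu$ within each fiber. The largest expectation of $f$ available to the first type is $\delta(\nu)=\max_y(\nu(y)-\bar\nu(y))\ge0$. The total variation distance between $\nu$ and $\bar\nu$ is at most $n\delta(\nu)$.

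Let $X$ be a minimizer in Lemma 1. Put $\nu=\mathrm{Law}(X_1\mid X_{\le0})$, and let $\hat q$ be the law of the symbol pair in $X_2$ given $X_{\le0}$. Then
$$\mathrm{OPT}=\tfrac12+\tfrac14\mathbb E\,\delta(\nu)+\tfrac14\mathbb E\,\mathrm{viol}(\hat q)+\beta\,\mathbb E\,h(X_0,X_1).$$

Fix $x$. A fiber consists entirely of successors of $x$, or contains none. In the first case $h(x,\cdot)=1$ on it. In the second case it contains at most one predecessor of $x$, and possibly $x$ itself, so $h(x,\cdot)$ averages at least $5/4$ on it.

Thus $h(x,y)-\frac14\mathbf 1\{x\not\to y\}$ averages at least 1 on every fiber, and its values lie in an interval of length 2. With $e=\Pr(X_0\not\to X_1)$, we get
$$\mathbb E\,h(X_0,X_1)\ge1+e/4-2n\,\mathbb E\,\delta(\nu).$$
Since $2n\beta=1/4$,
$$\mathrm{OPT}-v\ge\beta e/4+\tfrac14\mathbb E\,\mathrm{viol}(\hat q)\ge0.$$

Let $V_\tau$ be the symbol of $X_\tau^+$. The symbol pair in $X_2$ equals $(V_1,V_2)$ whenever $X_1\to X_2$. Therefore
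$$\mathbb E\,\mathrm{viol}(q_0)\le\mathbb E\,\mathrm{viol}(\hat q)+2e\le\frac8\beta(\mathrm{OPT}-v),$$
which proves (b).

For (a), attach independent uniform tags to the symbols. At time $\tau$, deploy the parity of $\tau$ and the last two tagged symbols, using a fixed tagged symbol for time $-1$. From time 2 on, we have $h=1$, $\delta=0$ and $\mathrm{viol}=0$. So this policy costs $v$. ∎

### Theorem 2(a) (Undecidability)

We use the following undecidable problem [17]. The input consists of rational stochastic matrices $(P_a)_{a\in\Gamma}$ on a finite set $Q$, a rational initial law $\alpha$, a set $Q_f\subseteq Q$ and a rational $\lambda$. The question is whether $(\alpha P_\omega)(Q_f)\le\lambda$ for every word $\omega\in\Gamma^*$, where $P_\omega$ is the product of the matrices along $\omega$.

Let $\mathcal V$ be the disjoint union of $\Gamma$ and $Q$. For a law $q$ with first marginal $p$, put $z(s)=2p(s)$ for $s\in Q$. For all $a\in\Gamma$ and $s,s'\in Q$, impose the affine constraints
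$$p(a)=\frac1{2|\Gamma|},\qquad q(a,s)=\frac{(zP_a)(s)}{4|\Gamma|},\qquad q(s',s)=\frac{p(s')\alpha(s)}2,\qquad z(Q_f)\le\lambda.$$

Suppose every word respects the threshold. Start with any $V_0\in Q$. Given the past, let $\omega$ be the word emitted since the last symbol from $Q$. Emit each $a\in\Gamma$ with probability $1/(2|\Gamma|)$, and each $s\in Q$ with probability $(\alpha P_\omega)(s)/2$. All constraints hold, so $\mathrm{OPT}=v$ by Lemma 6(a).

Conversely, suppose $\mathrm{OPT}=v$. In Lemma 6(b), every $q_\tau$ then satisfies the constraints almost surely. Let $z_\tau$ be its vector $z$. Fix a word $\omega=a_1\cdots a_m$, and let $E_j$ be the event that $V_0\in Q$ and $V_1\cdots V_j=a_1\cdots a_j$.

The first and third constraints give $\Pr(E_0)=1/2$ and $\mathbb E[z_0\mathbf 1_{E_0}]=\alpha/2$. The first and second give
$$\Pr(E_{j+1})=\frac{\Pr(E_j)}{2|\Gamma|},\qquad\mathbb E[z_{j+1}\mathbf 1_{E_{j+1}}]=2\,\mathbb E\big[q_j(a_{j+1},\cdot)|_Q\,\mathbf 1_{E_j}\big]=\frac{\mathbb E[z_j\mathbf 1_{E_j}]\,P_{a_{j+1}}}{2|\Gamma|}.$$
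By induction, $\mathbb E[z_m\mid E_m]=\alpha P_\omega$. The fourth constraint now yields $(\alpha P_\omega)(Q_f)\le\lambda$. ∎

### Theorem 2(b) (No Fully Polynomial Scheme)

Given a 3-CNF formula on $N$ variables, let $\mathcal V$ be its $2N$ literals, and write $\bar l$ for the negation of $l$. Use the following tests on pairs $(l,l')$:

- $\pm(\mathbf 1\{l=l_0\}-\mathbf 1\{l'=l_0\})$ for each literal $l_0$,
- $\mathbf 1\{l'=\bar l\}$,
- $1/N-\mathbf 1\{l\text{ is in the clause}\}$ for each clause.

If the formula is satisfiable, emit independent uniform samples of the $N$ true literals of a satisfying assignment. No test is violated, so $\mathrm{OPT}=v$.

Suppose it is unsatisfiable. Take the process of Lemma 6(b). Let $p_\tau$ be the first marginal of $q_\tau$, and put $\zeta=\mathbb E\,\mathrm{viol}(q_0)$. The second marginal of $q_0$ is $\mathbb E[p_1\mid X_{\le0}]$. Stationarity and the first family of tests give
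$$\mathbb E\|p_1-p_0\|_2^2=2\,\mathbb E\big\langle p_0,\ p_0-\mathbb E[p_1\mid X_{\le0}]\big\rangle\le2\zeta.$$
The second test gives $\mathbb E\,p_1(\bar V_1)=\Pr(V_2=\bar V_1)\le\zeta$. Hence
$$\mathbb E\sum_lp_0(l)p_0(\bar l)=\mathbb E\,p_0(\bar V_1)\le\zeta+\sqrt{2\zeta}.$$

With probability at least $1-2N\zeta$, we have $\mathrm{viol}(q_0)\le1/(2N)$. Every clause then contains a literal of $p_0$-mass at least $1/(6N)$. By unsatisfiability, two of these literals are complementary, so $\sum_lp_0(l)p_0(\bar l)\ge1/(18N^2)$. Thus
$$\frac{1-2N\zeta}{18N^2}\le\zeta+\sqrt{2\zeta},$$
which forces $\zeta\ge10^{-4}N^{-4}$.

By Lemma 6(b), $\mathrm{OPT}\ge v+\Omega(N^{-6})$. A fully polynomial scheme would therefore decide satisfiability in polynomial time. ∎

### Corollary 2 (No Optimal Finite Controller)

Fix a controller's state set and update rule, and treat its output probabilities as real variables. The pair consisting of its state and the last configuration is a finite Markov chain. Type $i$ knows this pair with lag $d_i$.

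The long-run cost is therefore the average of a semialgebraic cost under an invariant law of this chain. Conversely, if some invariant law has cost at most $v$, then so does some recurrent class, and the controller can be started there. By Tarski's decision procedure for the reals, it is decidable whether a controller of a given size achieves cost at most $v$.

Suppose every game with lags 1 and 2 had an optimal finite controller. Trying all sizes would confirm $\mathrm{OPT}\le v$ whenever it holds. Running Algorithm 1 with $\varepsilon=1,\frac12,\frac13,\dots$ would confirm $\mathrm{OPT}>v$ whenever that holds. Together these would decide the problem in Theorem 2(a), a contradiction. ∎
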